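# The Price of Unknown Drift in Stochastic Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to track the moving minimizer of a strongly convex objective from one bounded stochastic gradient per round, when nothing is known about how fast it moves. We determine the cost of this ignorance up to absolute constants, for guarantees that hold at every round with high probability. If the estimate may differ from the query point, the cost is a constant factor. If the two must coincide, as for the iterates of stochastic gradient descent, the optimal factor is $\Theta\big((\log\bar\kappa/\log\log\bar\kappa)^{1/3}\big)$, where $\bar\kappa$ is the smaller of the condition number and the horizon. In particular, no step-size rule adapts to the drift within a constant factor. Our upper bounds are dimension-free and allow arbitrary time-varying drift. The lower bound holds in one dimension, already for tracking a median from binary feedback.

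## 1 Introduction

Stochastic approximation is usually analyzed for an objective that stays fixed. In adaptive filtering, online calibration, and the training of deployed models, the objective changes while the algorithm runs. The algorithm must then stay close to a moving minimizer, although it sees each objective only once, through a noisy gradient at a single point.

This tracking problem goes back to Dupač (1965), and it is well understood when the speed of the minimizer is known. Suppose that the objectives are $\mu$-strongly convex, the stochastic gradients have norm at most $G$, and the minimizer moves by at most $\Delta$ per round. Stochastic gradient descent (SGD) with step size $1/(\mu r)$ remembers about $r$ rounds. Its statistical error is of order $G/(\mu\sqrt r)$, and its drift error is of order $r\Delta$. The best $r$ gives an error of order $(G^2\Delta/\mu^2)^{1/3}$. Cutler, Drusvyatskiy and Harchaoui (2023) prove finite-time and high-probability bounds of this form for smooth objectives, with the noise level in place of $G$.

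This step size depends on $\Delta$, which is rarely available. Rules that tune it online have been studied for decades (Benveniste et al., 1990; Kushner and Yang, 1995), with asymptotic guarantees. Dynamic regret methods adapt to the drift, but they control only the error accumulated over time. When whole samples are observed, one can compare estimates from several windows of the same data (Lepski, 1990; Mazzetto and Upfal, 2023). With gradient feedback, different step sizes ask for gradients at different points. To our knowledge, it has remained open whether the iterates of a gradient method can attain the optimal error at every round without knowledge of the drift.

We settle this question for high-probability guarantees. The iterates of every algorithm lose a factor of order $(\log\bar\kappa/\log\log\bar\kappa)^{1/3}$, and we give an algorithm that loses no more. The loss arises because a large gradient does not reveal the distance to the minimizer. An iterate that must never overshoot has to rule out the possible distances one scale at a time. We also show that the loss disappears when the algorithm may report one point and query another.

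## 2 Preliminary

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, let $\Pi$ be the Euclidean projection onto $\mathcal X$, and fix $x^\circ\in\mathcal X$. There are $T\ge3$ rounds. In round $t$, the environment chooses a *target* $\theta_t\in\mathcal X$ and a vector field $F_t:\mathcal X\to\mathbb R^d$, possibly as a function of the past. The algorithm sees neither. It outputs an estimate $\hat\theta_t$, queries a point $x_t\in\mathcal X$, and receives
$$g_t=F_t(x_t)+\xi_t .$$
The noise $\xi_t$ has mean zero given everything determined before $g_t$ is drawn.

An algorithm is *coupled* if $\hat\theta_t=x_t$ for all $t$. This is the relevant class when the query is itself the decision being deployed. It contains the iterates of SGD under every step-size rule.

**Assumption 1 (Strong monotonicity and bounded gradients).** For all $t$ and all $x\in\mathcal X$,
$$\langle F_t(x),x-\theta_t\rangle\ge\mu\|x-\theta_t\|^2,\qquad \|F_t(x)\|\le G,\qquad \|g_t\|\le G .$$

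**Assumption 2 (Condition number).** For some $\kappa\in[1,\infty]$, we have $\|F_t(x)\|\le\kappa\mu\|x-\theta_t\|$ for all $t$ and all $x\in\mathcal X$.

The first inequality of Assumption 1 holds when $F_t$ is a subgradient of a $\mu$-strongly convex function minimized over $\mathcal X$ at $\theta_t$. Assumption 2 holds when this function is $\kappa\mu$-smooth and its gradient vanishes at $\theta_t$. It imposes nothing when $\kappa=\infty$.

The algorithm knows $\mathcal X,T,\mu,G,\kappa$. We measure gradients in units of $G$ and distances in units of $G/\mu$, so from now on $\mu=G=1$. Assumption 1 then gives $\|x-\theta_t\|\le1$ on $\mathcal X$. For a failure probability $\delta\in(0,1)$, we set
$$\ell=\lceil\ln(T/\delta)\rceil,\qquad \bar\kappa=\min\{\kappa,T\},\qquad N=\log_2(4\bar\kappa),\qquad \nu=\frac{N}{\log_2N}.$$
All hidden constants are absolute.

### 2.1 Statistical Error and Drift Error

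For an interval of rounds $W$, let $V(W)=\sum_{s,s+1\in W}\|\theta_{s+1}-\theta_s\|$. Write $V_t(r)=V([t-r+1,t])$, and define
$$B_t(\Lambda)=\min_{1\le r\le t}\left[\sqrt{\frac{\Lambda}{r}}+V_t(r)\right].$$
Our benchmark is $B_t(\ell)$. Up to a constant, it is the guarantee at round $t$ of SGD restarted at the best possible earlier round. If the target moves by at most $\Delta$ per round, the choice $r=\min\{t,\lceil(\Lambda/\Delta^2)^{1/3}\rceil\}$ gives
$$B_t(\Lambda)\le\sqrt{\Lambda/t}+2(\Lambda\Delta)^{1/3}.\tag{1}$$

### 2.2 Quantifying the Price of Adaptation

An algorithm *has price* $A$ if the following holds for every $\Delta\in[1/T,1]$ and every instance whose target moves by at most $\Delta$ per round. With probability at least $1-1/T$,
$$\|\hat\theta_t-\theta_t\|\le A\,(\Delta\ln T)^{1/3}\qquad\text{for all }t\in[T/2,T].$$
The algorithm is not told $\Delta$. Theorem 3(a) below shows that $(\Delta\ln T)^{1/3}$ cannot be improved even when $\Delta$ is known.

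## 3 Main Result

Assumptions 1 and 2 are in force throughout. Our main theorem concerns coupled algorithms and places no restriction on the drift.

**Theorem 1.** *Algorithm 1 is coupled. With probability at least $1-\delta$, it satisfies, for all $t\le T$,*
$$\|x_t-\theta_t\|=O\big(B_t(\nu\ell)+\nu^{1/3}B_t(\ell)\big).$$
*In particular, its error is $O(\sqrt\nu\,B_t(\ell))$.*

Without coupling, the benchmark itself is attainable.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 satisfies $\|\hat\theta_t-\theta_t\|=O(B_t(\ell))$ for all $t\le T$.*

Both theorems are tight.

**Theorem 3.** *Let $T$ exceed an absolute constant, let $\kappa\in[1,\infty]$, and let $\mathcal X=[-1/4,1/4]$. The following statements hold for randomized algorithms, even if each $F_t$ is the derivative of a $1$-strongly convex, $\kappa$-smooth function.*

*(a) Let $1/T\le\Delta\le1/\ln T$. For every algorithm, even one that knows $\Delta$, there is an instance with drift at most $\Delta$ per round on which $|\hat\theta_T-\theta_T|\ge(\Delta\ln T)^{1/3}/8$ with probability greater than $1/T$.*

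*(b) If a coupled algorithm has price $A$, then $A=\Omega(\nu^{1/3})$.*

*(c) Suppose that on every instance, with probability at least $1-1/T$, a coupled algorithm satisfies $|x_t-\theta_t|\le A'B_t(\ln T)$ for all $t$. Then $A'=\Omega(\sqrt\nu)$.*

Take $\delta=1/T$ in Theorems 1 and 2 and apply (1). For $t\ge T/2$ and $\Delta\ge1/T$, we have $\min\{1,\sqrt{\Lambda/t}\}\le(2\Lambda\Delta)^{1/3}$. Since the error never exceeds $1$, we obtain the following.

**Corollary 4.** *The optimal price is $\Theta(1)$ among all algorithms and $\Theta(\nu^{1/3})$ among coupled algorithms.*

Thus coupled adaptation costs only a constant for well-conditioned problems. For nonsmooth problems it costs $\Theta\big((\log T/\log\log T)^{1/3}\big)$.

## 4 Algorithm

The algorithm confines itself to a ball and runs an online learner inside it. If the target lies well inside the ball, the learner can move against any persistent gradient, so sums of gradients stay at the noise level. A large sum therefore shows that the ball is too small. We call this an *alarm* and enlarge the ball. A long period without alarms shows that the average query is accurate, and we then halve the radius.

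Doubling the radius at each alarm could take about $N$ alarms to reach a target that has started to move. Larger jumps are faster, but they may overshoot. We take a large jump only when the alarm comes soon after the data used to center the ball, since such an alarm proves that the target moved recently. All but a few alarms are of this kind, and this reduces $N$ to $\nu$.

We now give the formal description. All propositions are proved in Appendix A. The first is our only use of probability in the upper bounds.

**Proposition 5.** *Let $u_t,v_t$ be vectors determined before $g_t$ is drawn, with $\|v_t\|\le2$. With probability at least $1-\delta$, every interval $I\subseteq[1,T]$ satisfies*
$$\Big\|\sum_{s\in I}\xi_s\Big\|\le6\sqrt{|I|\ell},\qquad-\sum_{s\in I}\langle\xi_s,v_s\rangle\le6\sqrt{|I|\ell},\qquad-\sum_{s\in I}\langle\xi_s,u_s\rangle\le\frac18\sum_{s\in I}\|u_s\|^2+16\ell .$$

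The ball may extend beyond $\mathcal X$. The algorithm therefore chooses a point $z_t$ within distance $8$ of $\mathcal X$ and queries $x_t=\Pi z_t$. With $\omega_t=\|z_t-x_t\|$, it forms
$$h_t=g_t+\big(\omega_t+\min\{1,\kappa^2\omega_t\}\big)\frac{z_t-x_t}{\omega_t},$$
where $h_t=g_t$ if $\omega_t=0$. Write $H_t=h_t-\xi_t$ and $u_t=z_t-\theta_t$.

**Proposition 6.** *We have $\|h_t\|\le10$ and $\langle H_t,u_t\rangle\ge\|u_t\|^2/4$. If $\kappa<\infty$, then $\|H_t\|\le3\kappa^2\|u_t\|$.*

Inside the ball, we use a learner with small regret on every interval.

**Proposition 7.** *Given a ball with center $a$ and radius $\rho$, there is a deterministic online rule that chooses points $z_s$ in the ball with the following guarantee. For any sequence of at most $T$ vectors $h_s$ of norm at most $10$, and any interval $I$,*
$$\sum_{s\in I}\langle h_s,z_s-a\rangle+\rho\Big\|\sum_{s\in I}h_s\Big\|\le170\rho\sqrt{|I|\ell}.$$

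Let $\lfloor v\rfloor_2$ be the largest integer power of two not exceeding $v$, with $\lfloor0\rfloor_2=0$. Set
$$m(\rho)=2^{46}\ell/\rho^2,\qquad K=4\lfloor N^{1/5}\rfloor_2 .$$

> **Algorithm 1: Coupled Tracking under Unknown Drift**
>
> Start with $\rho=8$ and repeat the following steps. Each repetition is a *phase*.
>
> 1. If $\rho=8$, set $a=x^\circ$. Otherwise, find the most recent phase that lasted at least $m(2\rho)$ rounds. Its last $m(2\rho)$ rounds are the *anchor* of the new phase. Set $a=\Pi\bar z$, where $\bar z$ is the average of $z_s$ over the anchor.
> 2. Run a new copy of the rule of Proposition 7 on the ball with center $a$ and radius $\rho$. Stop with an *alarm* as soon as an interval $I$ of this phase has $\|\sum_{s\in I}h_s\|>400\sqrt{|I|\ell}$. Stop with a *timeout* after $m(\rho)$ rounds without an alarm.
> 3. After a timeout, set $\rho\gets\rho/2$.
> 4. An alarm is *fresh* if $\rho<8$ and the interval from the start of the anchor to the alarm has at most $Km(\rho)$ rounds. Let $\alpha=K$ for a fresh alarm and $\alpha=2$ otherwise. After an alarm that ends a phase $P$, set
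> $$\rho\gets\min\Big\{8,\ \max\big\{\alpha\rho,\ \big\lfloor\kappa^{-2}\sqrt{\ell/|P|}\big\rfloor_2\big\}\Big\}.$$

To see that the anchor exists, consider a phase of radius less than $8$. Let $P_0$ be the last earlier phase that timed out, and let $P_1,\dots,P_i$ be the subsequent phases up to the given one. We call this sequence an *ascent*. Its radii satisfy $\rho_0=2\rho_1$ and $\rho_{j+1}\ge2\rho_j$ for $1\le j<i$. Since $P_0$ lasted $m(2\rho_1)\ge m(2\rho_i)$ rounds, the anchor of $P_i$ lies in some $P_j$ with $0\le j<i$.

For this $j$, the centers satisfy $\|a_i-a_j\|\le\rho_j$. By induction, $\|a_i-a_0\|\le\sum_{j<i}\rho_j\le3\rho_i$. Hence
$$\|a_i-a_j\|\le6\rho_i\qquad\text{for all }0\le j\le i.\tag{2}$$

For the rest of the section, assume the event of Proposition 5. We apply it with $u_t=z_t-\theta_t$ and $v_t=(u_t/\rho(t))\mathbf 1\{\|u_t\|\le2\rho(t)\}$, where $\rho(t)$ is the radius at round $t$.

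A *stretch* is an interval contained in a single phase. In the next two propositions, $W$ is any interval, $V=V(W)$, and $\theta$ is the target at any round of $W$. We write $D(P)$ for the distance from $\theta$ to the center of phase $P$.

**Proposition 8.** *Let $\epsilon\le8$ be a power of two. If a phase $P$ contains a stretch $I\subseteq W$ of length $m(\epsilon)$, then its radius is at most $\epsilon$ and $D(P)\le17\epsilon/16+2V$. If a phase $P'$ of radius $\rho$ has its anchor in $W$, or if $\rho=8$, then $D(P')\le\rho/8+2V$.*

Long stretches thus locate the target. Conversely, alarms show that it is far away or has moved.

**Proposition 9.** *If a phase $P\subseteq W$ of radius $\rho$ ends in an alarm, then*
$$D(P)+2V\ge\rho/4\qquad\text{and}\qquad\kappa^{-2}\sqrt{\ell/|P|}\le\rho+D(P)+V .$$
*If, in addition, $\rho=8$ or the anchor of $P$ lies in $W$, then $V\ge\rho/32$.*

The last proposition bounds the time needed to recover from an arbitrary state.

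**Proposition 10.** *There is an absolute constant $C$ with the following property. Let $\epsilon\le1$ be a power of two. Every interval $W$ with $|W|\ge C\nu\,m(\epsilon)$ and $V(W)\le\epsilon/64$ contains a stretch of length $m(\epsilon)$.*

**Proof of Theorem 1.** Fix $r\le t$, and let $W=[t-r+1,t]$, $V=V(W)$ and $\theta=\theta_t$. Let $\epsilon$ be the smallest power of two with $\epsilon\ge64V$ and $C\nu\,m(\epsilon)\le r$. Then $\epsilon=O(\sqrt{\nu\ell/r}+V)$. It suffices to bound the error by $O(\epsilon+\nu^{1/3}B_t(\ell))$, and we may assume $\epsilon\le1$.

By Proposition 10, some phase $Q$ contains a stretch of length $m(\epsilon)$ inside $W$. By Proposition 8, its radius is at most $\epsilon$ and $D(Q)\le2\epsilon$. If $t\in Q$, then $\|x_t-\theta\|\le\|z_t-\theta\|\le3\epsilon$. So assume that $Q$ ends before $t$.

We first bound the centers. Let $P$ be a phase of radius $\rho$ that starts after $Q$ and no later than round $t$.

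*Case $\rho\ge\epsilon$.* The last $m(\epsilon)\ge m(2\rho)$ rounds of $Q$ lie in $W$. Hence either $\rho=8$ or the anchor of $P$ lies in $W$. Proposition 8 gives $D(P)\le\rho$. Since $V<\rho/32$, Proposition 9 shows that $P$ raises no alarm before round $t$.

*Case $\rho<\epsilon$.* Consider the ascent $P_0,\dots,P_i=P$. The phase $P_0$ timed out at radius at most $2\rho\le\epsilon$, so it lasted at least $m(\epsilon)$ rounds. Either $Q$ belongs to the ascent, or $P_0$ follows $Q$ and lies in $W$. In both cases, some phase of the ascent contains a stretch of length $m(\epsilon)$ inside $W$. Proposition 8 and (2) give $D(P)\le2\epsilon+6\rho\le5\epsilon$.

Applying these cases to the current phase gives
$$\|x_t-\theta\|\le\|z_t-\theta\|\le2\rho(t)+5\epsilon .$$

It remains to bound $\rho(t)$, and we may assume $\rho(t)>7\epsilon$. The radius has grown since $Q$, so the last alarm before round $t$ ended a phase $P$ that is $Q$ or follows $Q$. By the first case, the radius $\rho$ of $P$ is at most $\epsilon$. The radius set by this alarm is at least $\rho(t)$.

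If $P=Q$, then $\sqrt{\ell/|P|}\le\epsilon$. Otherwise, Proposition 9 and the second case give $\kappa^{-2}\sqrt{\ell/|P|}\le7\epsilon$. Also $2\rho\le2\epsilon$. So the alarm was fresh, and $\rho(t)\le K\rho$.

Let $W'$ be the interval from the start of the anchor of $P$ to round $t$. Only timeouts follow the alarm, so
$$|W'|\le Km(\rho)+\tfrac43m(\rho(t))\le2K^3m(\rho(t)).$$
Proposition 9, applied to $W'$, gives $V(W')\ge\rho/32\ge\rho(t)/(32K)$.

Now consider any window length $r'\le t$. If $r'\ge|W'|$, then $V_t(r')\ge\rho(t)/(32K)$. If $r'<|W'|$, then $\sqrt{\ell/r'}=\Omega(\rho(t)/K^{3/2})$. Therefore $\rho(t)=O(K^{3/2}B_t(\ell))$. Finally, $K^{3/2}\le8N^{3/10}=O(\nu^{1/3})$. ∎

## 5 Tracking with Separate Queries

When the queries need not be accurate, one gradient can drive several copies of SGD at once. We query a weighted average of their iterates, chosen by the following form of the Prod rule with several learning rates (Gaillard et al., 2014).

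**Lemma 11.** *Suppose that at most $T$ experts propose points $y^j_t$ in a convex set of diameter at most $2$, and that $\|g_t\|\le1$. Fix rates $\lambda_j\in(0,1/4]$, set $w^j_1=1$, and let*
$$x_t=\frac{\sum_j\lambda_jw^j_ty^j_t}{\sum_j\lambda_jw^j_t},\qquad w^j_{t+1}=1+w^j_t\big(1+\lambda_j\langle g_t,x_t-y^j_t\rangle\big).$$
*Then, for every expert $j$ and every interval $I\subseteq[1,T]$,*
$$\sum_{s\in I}\langle g_s,x_s-y^j_s\rangle\le\lambda_j\sum_{s\in I}\|x_s-y^j_s\|^2+\frac{3\ell}{\lambda_j}.$$

Let $S(k)=13\sqrt{\ell/k}$.

> **Algorithm 2: Tracking with Separate Queries**
>
> Maintain runs $j=0,\dots,\lfloor\log_2T\rfloor$. Run $j$ restarts from $x^\circ$ at round $1$ and at every odd multiple of $2^j$. Its *age* $k_j$ counts the rounds since its last restart, including the current round. In round $t$:
>
> 1. Call run $j$ *consistent* if $\|y^j_t-y^i_t\|\le4S(k_i)$ whenever $k_i\le k_j$. Output the iterate of an oldest consistent run.
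> 2. Query the point $x_t$ of Lemma 11, with all rates equal to $1/4$. The weights are never reset.
> 3. Update every run by $y^j_{t+1}=\Pi\big(y^j_t-(g_t+y^j_t-x_t)/k_j\big)$.

Some run has age $1$ in every round, and that run is consistent. Each run obeys the bound it would have if it made its own queries.

**Proposition 12.** *On the event of Proposition 5 with $u_t=x_t-\theta_t$ and $v_t=0$, every run satisfies $\|y^j_t-\theta_t\|\le S(k_j)+2V_t(k_j)$ at every round $t$.*

**Proof of Theorem 2.** We use Lepski's argument. Fix $t$, and let $r_0\le t$ be the largest integer with $2V_t(r_0)\le S(r_0)$. For $r\le r_0$, we have $S(r)\ge S(r_0)$. For $r>r_0$, we have $2V_t(r)>S(r_0+1)\ge S(r_0)/\sqrt2$. Hence $S(r_0)=O(B_t(\ell))$.

Some run has age $k\in(r_0/4,r_0]$. This is clear if $r_0=1$. Otherwise, choose $i$ with $2^i\le r_0/2<2^{i+1}$, and let $s$ be the multiple of $2^i$ with $t-s+1\in(2^i,2^{i+1}]$. Then $s$ is a positive odd multiple of some $2^j\ge2^i$, and run $j$ has not restarted since round $s$.

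By Proposition 12, each run of age $k'\le r_0$ has error at most $2S(k')$. All these runs are therefore consistent. The selected run is at least as old as the run of age $k$, so its error is at most $4S(k)+2S(k)\le12S(r_0)$. ∎

## 6 Quantile Tracking with Binary Feedback

Suppose that the algorithm posts a threshold $x_t$ and learns only whether a hidden value $Y_t$ is at most $x_t$. It wants $x_t$ to stay near the $q$-quantile $\theta_t$ of the conditional law of $Y_t$. Assume that $\theta_t$ lies in a known interval $\mathcal X$, on which this law has a density between $\mu$ and $\kappa\mu$. Then $g_t=\mathbf 1\{Y_t\le x_t\}-q$ satisfies Assumptions 1 and 2 with $G=1$. Undoing the normalization in Theorem 1 and (1) gives the following.

**Corollary 13.** *Suppose that the quantile moves by at most an unknown $\Delta$ per round. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t$,*
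$$|x_t-\theta_t|=O\left(\frac1\mu\sqrt{\frac{\nu\ell}{t}}+\Big(\frac{\nu\ell\Delta}{\mu^2}\Big)^{1/3}\right).$$

For $\delta=1/T$, the factor $\nu^{1/3}$ in the second term is necessary. The instances of Theorem 3 have $g_t\in\{-1,1\}$ and increasing $F_t$. They are therefore median-tracking problems, with distribution function $(1+F_t)/2$ on $\mathcal X$.

## 7 Related Work

Finite-time tracking bounds for gradient methods are given by Madden et al. (2021) and Cutler et al. (2023). Sahu et al. (2026) study the effect of momentum, and Khodadadian (2026) studies drifting affine fixed points. Wilson et al. (2019) estimate the drift, using several samples from each objective.

Besbes et al. (2015) determine cumulative regret under a known variation budget. Zhang et al. (2018) and Baby and Wang (2022) obtain dynamic regret bounds without knowing the variation. Such bounds allow a large error at individual rounds.

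Guarantees at a given round against the best window are known when the data can be reused across windows. See Lepski (1990), Goldenshluger and Nemirovski (1997), and, for learning under drift, Mazzetto and Upfal (2023) and Huang and Wang (2023). The last step in the proof of Theorem 1 uses an argument from this literature, in the form given by Mazzetto and Upfal: a failed test certifies drift error for every longer window.

Several of our tools are known. Proposition 7 is a strongly adaptive regret bound of the kind proved by Jun et al. (2017). The vector $h_t$ modifies the constraint reduction of Cutkosky and Orabona (2018). Shrinking balls for a fixed objective appear in Hazan and Kale (2014). Algorithm 2 combines Lepski's rule, restarts in the style of Hazan and Seshadhri (2009), and the gradient sharing of van Erven and Koolen (2016). Our main new ingredients are the rule for enlarging the ball and the matching lower bound. The notion of a price of adaptivity in stochastic optimization follows Carmon and Hinder (2024), who consider a fixed objective with unknown distance and gradient bounds.

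## 8 Conclusion, Limitations and Future Directions

We determined the price of unknown drift for high-probability tracking from bounded stochastic gradients. It is constant when queries and estimates are separate, and it is $\Theta(\nu^{1/3})$ when they coincide. Against arbitrary drift sequences, the optimal ratio to the benchmark for coupled algorithms is $\Theta(\sqrt\nu)$.

Our algorithms need $\mu$ and $G$, and the constants in Algorithm 1 are far too large for practical use. The upper bounds scale with the gradient bound, which can exceed the noise level. The lower bound concerns confidence $1-1/T$, and we do not determine the coupled price for mean squared error. Adapting to $\mu$ and to the drift simultaneously is a natural next question.

## A Deferred Proofs

**Proof of Proposition 5.** Fix $I$. Pinelis (1994) shows that a sum of $n$ Hilbert-space martingale differences of norm at most $b$ exceeds $x$ in norm with probability at most $2e^{-x^2/(2nb^2)}$. Since $\|\xi_s\|\le2$, the first inequality fails with probability at most $2e^{-4\ell}$.

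Let $p_s$ be determined before $g_s$ is drawn. Conditionally, $\langle\xi_s,p_s\rangle$ is centered and lies in an interval of length $2\|p_s\|$. By Hoeffding's lemma and Markov's inequality, for each $\lambda>0$,
$$-\sum_{s\in I}\langle\xi_s,p_s\rangle\le\frac\lambda2\sum_{s\in I}\|p_s\|^2+\frac{4\ell}\lambda$$
with probability at least $1-e^{-4\ell}$. Apply this with $p=v$ and $\lambda=\sqrt{2\ell/|I|}$, and with $p=u$ and $\lambda=1/4$. A union bound over intervals gives a failure probability of at most $4T^2e^{-4\ell}\le\delta$. ∎

**Proof of Proposition 6.** We drop the index $t$. The claims are immediate if $\omega=0$. Otherwise, let $p=x-\theta$ and $n=(z-x)/\omega$. The projection property gives $\langle n,p\rangle\ge0$, and hence $\|p\|\le\|u\|$ and $\omega\le\|u\|$.

We have $\|h\|\le2+\omega\le10$ and $\|H\|\le\kappa\|p\|+(1+\kappa^2)\omega\le3\kappa^2\|u\|$. Since $\|F(x)\|\le\min\{1,\kappa\|p\|\}$,
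$$\omega\|F(x)\|\le\tfrac12\|p\|^2+\omega\min\{1,\kappa^2\omega\}.$$
Using $u=p+\omega n$, we conclude that
$$\langle H,u\rangle\ge\|p\|^2-\omega\|F(x)\|+\omega^2+\omega\min\{1,\kappa^2\omega\}\ge\tfrac12(\|p\|^2+\omega^2)\ge\tfrac14\|u\|^2.\qquad∎$$

**Proof of Lemma 11.** Let $c^j_t=\lambda_j\langle g_t,x_t-y^j_t\rangle\in[-1/2,1/2]$. The choice of $x_t$ gives $\sum_jw^j_tc^j_t=0$, so the total weight grows in each round by the number of experts. All weights are at least $1$. Hence, for $I=[s,t]$,
$$\prod_{s'\in I}(1+c^j_{s'})\le w^j_{t+1}\le T(T+1)\le e^{3\ell}.$$
Take logarithms and use $\ln(1+c)\ge c-c^2$. ∎

**Proof of Proposition 7.** By translation and scaling, take $a=0$ and $\rho=1$. Apply Lemma 11 to the vectors $h_s/10$. For $0\le j\le\log_2T$, expert $j$ runs projected gradient descent on the unit ball with constant step $\eta=2^{-j}$, and has rate $\lambda_j=\eta/4$.

On an interval of length $n$, this expert has regret at most $2/\eta+\eta n/2$ against any point of the ball. Lemma 11 adds at most $\eta n+12\ell/\eta$. If $n\ge\ell$, some expert has $\sqrt{\ell/n}\le\eta<2\sqrt{\ell/n}$, and the total is at most $17\sqrt{n\ell}$. If $n<\ell$, the regret is at most $2n\le2\sqrt{n\ell}$. Compare with the unit vector opposite to $\sum_Ih_s$, and multiply by $10$. ∎

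The next two proofs share an estimate. Every stretch $J$ satisfies $\|\sum_Jh_s\|\le800\sqrt{|J|\ell}$, because no alarm occurs before its last round and $\|h_s\|\le10$. Let $I\subseteq W$ be a stretch in a phase $P$ with center $a$, and let $s_0$ be its first round. Write $\theta_s$ as $\theta_{s_0}$ plus increments. In $\sum_I\langle h_s,a-\theta_s\rangle$, each increment is then paired with a sum of $h_s$ over a subinterval of $I$. Since $\|a-\theta_{s_0}\|\le D(P)+V$, we get
$$\sum_{s\in I}\langle h_s,a-\theta_s\rangle\le800\sqrt{|I|\ell}\,\big(D(P)+2V\big).\tag{3}$$
We also use the identity
$$\langle H_s,u_s\rangle=\langle h_s,z_s-a\rangle+\langle h_s,a-\theta_s\rangle-\langle\xi_s,u_s\rangle.\tag{4}$$

**Proof of Proposition 8.** A phase of radius $\rho$ lasts at most $m(\rho)$ rounds, so the radius of $P$ is at most $\epsilon$. Let $U^2=|I|^{-1}\sum_I\|u_s\|^2$. Then $D(P)\le\epsilon+U+V$. Sum (4) over $I$, and apply Propositions 5–7 and (3):
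$$\tfrac18|I|U^2\le\sqrt{|I|\ell}\,\big(170\epsilon+800(\epsilon+U+3V)\big)+16\ell .$$
Since $\sqrt{\ell/|I|}=2^{-23}\epsilon$, this gives
$$U^2\le20000\cdot2^{-23}\,\epsilon(\epsilon+U+V).$$
If $U>\epsilon/16+V$, the right side is at most $20000\cdot2^{-23}\cdot288\,U^2<U^2$, which is impossible. Hence the average $\bar z$ of $z_s$ over $I$ satisfies
$$\|\bar z-\theta\|\le U+V\le\epsilon/16+2V .$$
The center of $P$ is within $\epsilon$ of $\bar z$, which proves the first claim. For the second claim, apply the last display to the anchor of $P'$ with $\epsilon=2\rho$, and note that projection does not increase the distance to $\theta$. If $\rho=8$, then $D(P')\le1=\rho/8$. ∎

**Proof of Proposition 9.** Let $I$ be the interval that raised the alarm. Suppose that $D(P)+2V<\rho/4$. Then $\|u_s\|\le2\rho$ on $I$, so $v_s=u_s/\rho$. Sum (4) over $I$, and apply Propositions 5–7 and (3):
$$0\le\sum_{s\in I}\langle H_s,u_s\rangle\le\rho\sqrt{|I|\ell}\,(170-400+200+6)<0 .$$
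This contradiction proves the first inequality.

The second inequality is trivial if $\kappa=\infty$. Otherwise, it follows from $|I|\le|P|$ and
$$394\sqrt{|I|\ell}\le\Big\|\sum_{s\in I}H_s\Big\|\le3\kappa^2|I|\big(\rho+D(P)+V\big).$$
For the last claim, Proposition 8 and the first inequality give $\rho/4\le\rho/8+4V$. ∎

**Proof of Proposition 10.** Suppose that $W$ contains no stretch of length $m(\epsilon)$. Apart from at most $2m(\epsilon)$ rounds at its ends, $W$ consists of complete phases, each shorter than $m(\epsilon)$. We show that their total length is $O(\nu\,m(\epsilon))$.

*From the first timeout on.* If one of these phases times out, its radius exceeds $\epsilon$. The next phase has radius at least $\epsilon$, and its anchor lies in $W$. By Proposition 9, it cannot end in an alarm inside $W$. By induction, all remaining complete phases time out. Their radii halve and exceed $\epsilon$, so their total length is at most $m(\epsilon)$.

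*Before the first timeout.* These phases end in alarms. By Proposition 9, their radii are less than $8$, so they belong to one ascent and their radii at least double. Those of radius at least $\epsilon$ have total length at most $\frac43m(\epsilon)$. It remains to show that only $O(\nu)$ of them have radius less than $\epsilon$.

Let $\Gamma=2^{24}\bar\kappa^2$. We use the following fact.

> (∗) If $v\le1$ and a phase shorter than $m(v)$ ends in an alarm, then the next radius is at least $v/\Gamma$.

For $\kappa\le T$, this follows from step 4 of the algorithm. For $\kappa>T$, it holds because every radius is at least $T^{-1/2}$: reaching a radius $\rho<8$ requires an earlier timeout that lasts at least $m(2\rho)$ rounds.

By (∗), all the phases to be counted, except possibly the first, have radius in $[\epsilon/\Gamma,\epsilon)$. Let $\mathcal S$ be the set of those with radius in this range. At most $1+\log_K\Gamma$ members of $\mathcal S$ end in a fresh alarm.

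Consider a member $P$ of $\mathcal S$, of radius $\rho$, whose alarm is not fresh. Say that a phase $R$ *delays* $P$ if it lies strictly between the anchor of $P$ and $P$. The anchor has $m(\rho)/4$ rounds and $|P|\le m(\rho)$, so
$$\sum_{R\text{ delays }P}\frac{|R|}{m(\rho)}\ge K-\frac54\ge\frac K2.\tag{5}$$
A delaying phase $R$ may precede $W$, but it belongs to the same ascent and ends in an alarm. By the choice of the anchor, $|R|<m(2\rho)$. By (∗), the successor of $R$ has radius in $[2\epsilon/\Gamma^2,\epsilon)$. These successors have distinct radii, so at most $2\log_2\Gamma$ phases delay some member of $\mathcal S$.

Now sum (5) over the members of $\mathcal S$ whose alarm is not fresh. Their radii are distinct powers of two. A fixed $R$ contributes only when $m(\rho)>4|R|$, so its total contribution is at most $\frac14+\frac1{16}+\dots=\frac13$. Hence there are at most $\frac4{3K}\log_2\Gamma$ such members.

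Since $\log\Gamma=O(N)$ and $\log K=\Omega(\log N)$, we obtain $|\mathcal S|=O(\nu)$. Thus $|W|=O(\nu\,m(\epsilon))$, which is a contradiction for a sufficiently large $C$. ∎

**Proof of Proposition 12.** Fix a run, and consider a round $s$ in which it has age $k$. Write $e_s=y_s-\theta_s$, $u=x_s-\theta_s$ and $p=y_s-x_s$, so that $e_s=u+p$. Assumption 1 gives
$$\langle g_s+p,e_s\rangle\ge\|u\|^2+\langle u,p\rangle+\|p\|^2+\langle\xi_s,u\rangle+\langle g_s,p\rangle=\tfrac12\|e_s\|^2-\zeta_s,$$
where
$$\zeta_s=\big(-\langle\xi_s,u\rangle-\tfrac12\|u\|^2\big)+\big(\langle g_s,x_s-y_s\rangle-\tfrac12\|p\|^2\big).$$
By Proposition 5 and Lemma 11, $\sum_I\zeta_s\le28\ell$ on every interval. Since $\|g_s+p\|\le3$, the update gives
$$k\|y_{s+1}-\theta_s\|^2\le(k-1)\|e_s\|^2+2\zeta_s+9/k .$$
Moreover,
$$\|e_{s+1}\|^2\le\|y_{s+1}-\theta_s\|^2+2\|\theta_{s+1}-\theta_s\|\,\|e_{s+1}\| .$$

Suppose that the run has age $n\ge2$ at round $t$, and that it last restarted at $s_0=t-n+1$. Let $M=\max_{s_0\le s\le t}(s-s_0)\|e_s\|^2$. Summing the last two displays from $s_0$ up to the maximizing round gives
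$$M\le56\ell+9(1+\ln T)+2V_t(n)\sqrt{(n-1)M}.$$
Thus $\sqrt M\le\sqrt{74\ell}+2V_t(n)\sqrt{n-1}$, and $\|e_t\|\le S(n)+2V_t(n)$. For $n=1$, the claim follows from $\|e_t\|\le1$. ∎

### A.1 Lower Bound

All instances below have $|F_t|\le1/2$ on $\mathcal X=[-1/4,1/4]$, and $g_t\in\{-1,1\}$ has mean $F_t(x_t)$. We use two standard facts.

- Two laws on $\{-1,1\}$ with means $f,f'\in[-1/2,1/2]$ have KL divergence at most $\frac43(f-f')^2$, by comparison with the $\chi^2$ divergence.
- If an event has probability at least $1-1/T$ under one law and at most $1/T$ under another, then their KL divergence is at least $(1-2/T)\ln(T-1)$. This is at least $\frac12\ln T$ for large $T$.

The key lemma says that a coupled algorithm with a small price must react slowly. Set $\gamma=T^{-1/6}$.

**Lemma 14.** *Let $T$ be sufficiently large, and suppose that a coupled algorithm has price $A\in[1,\ln T]$. Let $p$ be the largest integer with $(16A)^{p+1}\le\bar\kappa^{1/9}$, and let $r\le T/2$. Consider an instance $F^0_t(x)=x-\theta^0_t$, where the targets $\theta^0_t\in[0,\gamma]$ are deterministic and vanish for $t\le T-r$. If $x_T\ge\gamma/2$ with probability at least $1-1/T$ on this instance, then*
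$$r\gamma^2\ge\frac p8\ln T .$$

**Proof.** We may assume $p\ge1$. For $i=1,\dots,p$, let
$$\varepsilon_i=\gamma(16A)^{-i},\qquad b_i=\varepsilon_i/4,\qquad\Delta_i=\varepsilon_i^3/\ln T .$$
For large $T$, we have $\Delta_i\ge T^{-5/6}/\ln T\ge1/T$. With $\phi(v)=\min\{1,(2-2v)_+\}$, define instance $i$ by
$$\theta^i_t=\big(b_i-\Delta_i(T-r-t)_+\big)_+,\qquad F^i_t(x)=x-\theta^i_t-(\theta^0_t-b_i)_+\,\phi(x/b_i).$$
Its target moves to $b_i$ at speed at most $\Delta_i$ and stays there for the last $r$ rounds. During those rounds, the field imitates $F^0_t$ to the left of $b_i/2$.

The function $F^i_t$ is continuous and vanishes at $\theta^i_t$. Its slope is at least $1$ and at most $1+2\gamma/b_i\le(16A)^{p+1}\le\kappa$. Hence the instance is admissible.

Let $\tau_i$ be the first round $t>T-r$ with $x_t>2A\varepsilon_i$, or $T+1$ if there is none. On instance $i$, such a query has error greater than $A\varepsilon_i=A(\Delta_i\ln T)^{1/3}$. Since the algorithm is coupled, the event $\{\tau_i\le T\}$ has probability at most $1/T$ there. On instance $0$ it has probability at least $1-1/T$, because $2A\varepsilon_i\le\gamma/8$.

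This event is determined by the algorithm's randomness and the gradients received before round $\tau_i$. The chain rule for the stopped observations gives
$$\tfrac12\ln T\le\tfrac43\,\mathbb E_0\sum_{t<\tau_i}\big(F^0_t(x_t)-F^i_t(x_t)\big)^2 .$$
The rounds $t\le T-r$ contribute at most $\lceil b_i/\Delta_i\rceil b_i^2\le\frac18\ln T$ to the sum. In later rounds, the two fields differ by at most $b_i$ if $x_t\le b_i/2$, and by at most $\gamma$ otherwise.

Let $M_i$ be the number of the last $r$ rounds in which $x_t\in(\varepsilon_i/8,\,2A\varepsilon_i]$. We have shown that
$$rb_i^2+\gamma^2\,\mathbb E_0M_i\ge\tfrac14\ln T .$$
These intervals are disjoint, since $2A\varepsilon_{i+1}=\varepsilon_i/8$. Hence $\sum_iM_i\le r$. Also $\sum_ib_i^2\le\gamma^2$. Summing over $i$ gives $2r\gamma^2\ge\frac p4\ln T$. ∎

**Proof of Theorem 3.** *(a)* Let $b=(\Delta\ln T)^{1/3}/4$. Take $F_t(x)=x-\theta_t$, with either $\theta_t=0$ or $\theta_t=(b-\Delta(T-t))_+$. The KL divergence between the two observation laws is at most $\frac43\lceil b/\Delta\rceil b^2<\frac12\ln T$. So the final error cannot be less than $b/2$ with probability at least $1-1/T$ on both instances. In particular, every price is at least $1/8$.

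*(b)* By part (a), replacing $A$ with $\max\{A,1\}$ changes it by a factor of at most $8$. If $A>\ln T$, there is nothing to prove. So assume $A\in[1,\ln T]$.

Let $r=\lceil8A^3\gamma^{-2}\ln T\rceil$, and let $\theta^0_t$ rise linearly from $0$ to $\gamma$ over the last $r$ rounds. For large $T$, we have $r\le T/2$ and $\Delta=\gamma/r\ge1/T$. Since $A(\Delta\ln T)^{1/3}\le\gamma/2$, Lemma 14 applies and gives $p\le72A^3$.

By the definition of $p$, we have $\ln\bar\kappa\le9(p+2)\ln(16A)$. Hence $N=O(A^3\ln(16A))$. If $A\le N$, this gives $A^3=\Omega(N/\log N)$. If $A>N$, the claim is immediate.

*(c)* By (1), the algorithm has price $4A'$. Let $A=\max\{4A',1\}$. Then $A\le32A'$ by part (a), and again we may assume $A\le\ln T$.

Let $r=\lceil A^2\gamma^{-2}\ln T\rceil$, and let $\theta^0_t=\gamma$ in the last $r$ rounds and $\theta^0_t=0$ before. Then $V_T(r)=0$, so
$$A'B_T(\ln T)\le A'\sqrt{(\ln T)/r}\le\gamma/4 .$$
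Lemma 14 gives $p\le16A^2$. As in part (b), we conclude that $A^2=\Omega(\nu)$. ∎
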